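# The Cost of the Angle Test in an Adaptive Regularized Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive regularized BFGS method of Ruan and Yang enlarges its regularization parameter until the cosine between the step and the negative gradient estimate is at least $\tau$. Its known superlinear convergence theorem takes $\tau$ so small that this test never acts. We treat every $\tau\in(0,1)$. Let the gradient be Lipschitz, and consider a run that converges to a minimizer with a positive definite, locally Lipschitz Hessian, and whose BFGS matrices and their inverses stay bounded. Under relative gradient errors of size $\omega\le 1/3$, the root convergence factor per accepted step is $O((\omega\log(1/\omega))^\gamma)$, where
$$\gamma=\Big(1+\sqrt{J\log a_0/\log a_1}\Big)^{-1}.$$
Here $[a_0,a_1]$ is the range of factors by which the parameter is reduced, and $J$ is the length of the longest chain of Hessian eigenvalues separated by a ratio $K_\tau$ that depends only on $\tau$. Vanishing relative errors therefore give R-superlinear convergence for every $\tau$. On strongly convex functions the hypotheses on the run hold from any starting point, provided that the function tolerances are summable and the relative gradient errors are small enough in $\ell^2$. Quadratic examples with inexact gradients show that for $J\ge1$ the exponent is optimal, except possibly at finitely many values of $\tau$, and that Q-superlinear convergence can fail once the condition number exceeds $K_\tau$.

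*Mathematics subject classification:* 90C53, 90C30, 65K05.

*Key words:* Angle test, Regularization, BFGS method, Inexact gradient, Superlinear convergence.

## 1. Introduction

We study the local speed of a method for the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
in which $f$ is smooth and its values and gradients may be inexact. A simple safeguard for a Newton-type method is the *angle test*, which admits a step only if its cosine with the negative gradient is at least a fixed $\tau>0$. The standard objection is that on an ill-conditioned problem the test may exclude the Newton step and impede fast convergence [10, Chapter 3].

Marquardt [9] observed that adding a multiple of the identity to the model Hessian turns the step towards the negative gradient. Kanzow and Steck [8] use a related test to prove global convergence of regularized limited memory methods. The method adaQN of Ruan and Yang [13] enforces the angle test by regularization, uses inexact BFGS pairs, and passes the enlarged parameter on to the next iteration. Its superlinear convergence theorem [13, Theorem 3.6] assumes vanishing relative gradient errors, bounds $\underline bI\preceq B_k\preceq\bar bI$, the Dennis–Moré condition [4], and $\tau\le\underline b/\bar b$. Under the last hypothesis the test is never failed.

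Much is known when there is no angle test. Inexact Newton methods converge locally with a factor proportional to the relative residual [3]. BFGS with exact gradients has local rates of the form $(C/\sqrt k)^k$ [7, 12], and rates for other regularized quasi-Newton methods are given in [14]. For noisy evaluations, [15] proves linear convergence to a neighborhood of the solution and [5] proves a global complexity bound. We know of no superlinear rate for a regularized BFGS method whose angle test may act infinitely often.

This paper asks what the test in adaQN costs when it does act. Consider runs that converge to a nondegenerate minimizer with $B_k$ and $B_k^{-1}$ bounded. We show that the test changes the exponent of the rate and leaves R-superlinear convergence intact. Relative errors of size $\omega$ give a root convergence factor of at most $\omega^{\gamma-o(1)}$, with $\gamma$ as in (2.5) below. When the parameter is always reduced by the same factor,
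$$\gamma=\frac1{1+\sqrt J}.$$
Neither the Dennis–Moré condition nor a bound on $\tau$ is assumed. For $J\ge1$ and all but finitely many $\tau$, suitable errors and reduction factors attain the exponent on the quadratic with the given Hessian.

The reason is that regularized steps perform inverse iteration on the gradient. This turns the gradient towards an eigenvector of the Hessian, where the angle test is passed. The gradient moves down the spectrum, and on its way it can cause at most $J$ bursts of failed tests. Errors can move it up again only when they are comparable to the regularization parameter.

Section 2 states the algorithm and defines the exponent. Section 3 proves the upper bounds and verifies their hypotheses for strongly convex functions with small errors. Section 4 gives the matching examples, and Section 5 concludes.

## 2. Problem and Algorithm

Write $g=\nabla f$ and $g_k=g(x_k)$. Norms are Euclidean or spectral. At iteration $k$ the method receives function values $\tilde f$ with errors at most $\zeta_k\ge0$, and a vector $\tilde g_k$ with
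$$\|\tilde g_k-g_k\|\le\omega_k\|g_k\|,\qquad 0\le\omega_k\le\tfrac13. \tag{2.1}$$
With $s_k=x_{k+1}-x_k$ and $\tilde y_k=\tilde g_{k+1}-\tilde g_k$, the BFGS update is
$$B_{k+1}=B_k+\frac{\tilde y_k\tilde y_k^\top}{\tilde y_k^\top s_k}-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}. \tag{2.2}$$

**Algorithm 2.1** (adaQN [13]). Choose $x_0$, $B_0\succ0$, $\hat\sigma_0>0$, $\tau\in(0,1)$, $0<c_1<c_2<1$, $0<a_0\le a_1<1<a_2\le a_3$ and $t\ge2/(1-c_2)$. For $k=0,1,\dots$, set $\sigma=\hat\sigma_k$ and proceed as follows.

1. Compute the trial step $d=-(B_k+\sigma I)^{-1}\tilde g_k$.
2. (Angle test.) If $-\tilde g_k^\top d<\tau\|\tilde g_k\|\|d\|$, multiply $\sigma$ by $a_3$ and return to step 1.
3. Compute
$$\rho=\frac{\tilde f(x_k)-\tilde f(x_k+d)+t\zeta_k}{-\frac12\tilde g_k^\top d+t\zeta_k}.$$
If $\rho<c_1$, multiply $\sigma$ by a factor in $[a_2,a_3]$ and return to step 1.
4. Set $\sigma_k=\sigma$ and $x_{k+1}=x_k+d$, and apply (2.2). If $\rho\ge c_2$, choose $\hat\sigma_{k+1}\in[a_0\sigma_k,a_1\sigma_k]$. Otherwise set $\hat\sigma_{k+1}=\sigma_k$.

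Unlike [13], we number only the accepted steps, and we keep $\tilde g_k$ and $\zeta_k$ fixed while trial steps are rejected. We also allow $a_0=a_1$, $a_2=a_3$ and $\zeta_k=0$. Since $(1-c_2)t\ge2$,
$$f(x_k)-f(x_k+d)\ge-\tfrac{c_2}2\,\tilde g_k^\top d\quad\Longrightarrow\quad\rho\ge c_2. \tag{2.3}$$

We use the Kantorovich inequality in the following form [6]. If $A\succ0$ has condition number $K$, then $v^\top Av\ge\frac{2\sqrt K}{1+K}\|v\|\|Av\|$ for all $v$. The constant equals $\tau$ when $K$ is
$$K_\tau=\frac{1+\sqrt{1-\tau^2}}{1-\sqrt{1-\tau^2}}. \tag{2.4}$$

Let $G\succ0$ be the Hessian at the solution and $\kappa$ its condition number. Let $J\ge0$ be the largest integer for which $G$ has eigenvalues $\mu_0>\dots>\mu_J$ with $\mu_{i-1}\ge K_\tau\mu_i$ for $1\le i\le J$. Define
$$p=\log\frac1{a_1},\qquad q=\log\frac1{a_0},\qquad\gamma=\frac1{1+\sqrt{Jq/p}}. \tag{2.5}$$
Then
$$J\gamma^2/p=(1-\gamma)^2/q. \tag{2.6}$$
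We have $J\le\log\kappa/\log K_\tau$, and $J=0$ exactly when $\kappa<K_\tau$. The experiments in [13] use $\tau=0.01$, $a_0=0.3$ and $a_1=0.5$. For these values $K_\tau\approx4\cdot10^4$, and $\gamma\approx1,\ 0.43,\ 0.35$ for $J=0,1,2$.

## 3. Convergence Analysis

The first assumption concerns the function and the second concerns the run.

**Assumption 3.1.** *The gradient $g$ is Lipschitz on $\mathbb R^n$ with constant $L$, and $g(x^*)=0$. Near $x^*$ the Hessian exists and is Lipschitz, and $G=\nabla^2f(x^*)\succ0$.*

**Assumption 3.2.** *The iterates converge to $x^*$, $g_k\ne0$ for all $k$, and $\underline bI\preceq B_k\preceq\bar bI$ for positive constants $\underline b,\bar b$.*

Assumption 3.1 implies, for all $x,x'\in\mathbb R^n$,
$$\|g(x')-g(x)-G(x'-x)\|\le C\max\{\|x-x^*\|,\|x'-x^*\|\}\,\|x'-x\|. \tag{3.1}$$

**Lemma 3.1.** *Suppose Assumption 3.1 holds, $B_k\succ0$ and $g_k\neq0$. There is $C_0=C_0(L,\tau,c_2)$ such that every trial step with $\sigma\ge C_0(1+\|B_k\|)$ passes the angle test and has $\rho\ge c_2$.*

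*Proof.* We have $\|\sigma d+\tilde g_k\|\le\|B_k\|\|\tilde g_k\|/\sigma$, which settles the angle test. By (2.1), $\|\tilde g_k-g_k\|\le\frac12\|\tilde g_k\|$. Hence
$$f(x_k)-f(x_k+d)\ge-g_k^\top d-\frac L2\|d\|^2\ge\Big(\frac12-\frac{3\|B_k\|+L}{2\sigma}\Big)\frac{\|\tilde g_k\|^2}\sigma .$$
Since $-\tilde g_k^\top d\le\|\tilde g_k\|^2/\sigma$, (2.3) applies when $C_0$ is large. □

By induction,
$$\sigma_k\le\max\Big\{\hat\sigma_0,\ a_3C_0\big(1+\max_{j\le k}\|B_j\|\big)\Big\}. \tag{3.2}$$
Under Assumption 3.2 all trial parameters are therefore at most a constant $\bar\sigma$. A failed trial multiplies $\sigma$ by at least $a_2$, and an accepted one by at least $a_0$. As in [13], the first $k$ iterations thus contain $O(k)$ trials, so R-superlinear convergence is unaffected if all trials are counted.

We use the function $\psi(B)=\operatorname{tr}(G^{-1}B)-\log\det(G^{-1}B)\ge n$ of Byrd and Nocedal [1]. If $B_k\succ0$ and $\tilde y_k^\top s_k>0$, then $B_{k+1}\succ0$ and $\det B_{k+1}=\det B_k\cdot\tilde y_k^\top s_k/s_k^\top B_ks_k$. This gives
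$$\psi(B_{k+1})=\psi(B_k)+\chi(s_k,\tilde y_k)-\chi(s_k,B_ks_k),\qquad
\chi(s,y)=\frac{y^\top G^{-1}y}{y^\top s}-1-\log\frac{y^\top s}{s^\top Gs}. \tag{3.3}$$
Put $a=y^\top s/s^\top Gs$ and $D=(y-Gs)^\top G^{-1}(y-Gs)/s^\top Gs$. Then $D\ge(a-1)^2$ and $\chi=(D-(a-1)^2)/a+a-1-\log a$. The number $a-1-\log a$ lies between $(a-1)^2/(2\max\{1,a\})$ and $(a-1)^2/a$, so
$$\frac D{2\max\{1,a\}}\le\chi(s,y)\le\frac Da. \tag{3.4}$$

Both assumptions are in force until the end of Section 3.2. We discard finitely many iterations, so that all iterates lie in a fixed ball on which $\|g(x)\|$ and $\|x-x^*\|$ are comparable. Then $\|s_k\|$, $\|g_k\|$ and $\|x_k-x^*\|$ are comparable, and $\|g_{k+1}\|\le C\|g_k\|$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $f$, the parameters of the algorithm, $\hat\sigma_0$, $\underline b$ and $\bar b$. The total relative error of iteration $k$ is
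$$\epsilon_k=\omega_k+\omega_{k+1}+\|g_k\|+\frac{\|(B_k-G)s_k\|}{\|s_k\|}.$$

**Lemma 3.2.** *Let $R_k=(G+\sigma_kI)^{-1}$. Then*
$$s_k=-R_kg_k+O(\epsilon_k\|g_k\|),\qquad g_{k+1}=\sigma_kR_kg_k+O(\epsilon_k\|g_k\|), \tag{3.5}$$
$$\|B_{k+1}-B_k\|\le C\epsilon_k, \tag{3.6}$$
$$\sum_{k<m}\epsilon_k^2\le C\Big(1+\sum_{k\le m}(\omega_k^2+\|g_k\|^2)\Big)\quad\text{for all }m. \tag{3.7}$$

*Proof.* We have $(G+\sigma_kI)s_k=-\tilde g_k-(B_k-G)s_k$, and (3.1) gives $g_{k+1}=g_k+Gs_k+O(\|g_k\|^2)$. These prove (3.5). They also give
$$\|\tilde y_k-Gs_k\|\le C(\omega_k+\omega_{k+1}+\|g_k\|)\|s_k\|, \tag{3.8}$$
so $\tilde y_k-B_ks_k=O(\epsilon_k\|s_k\|)$. Since $\tilde y_k=B_{k+1}s_k$, both denominators in (2.2) lie between $\underline b\|s_k\|^2$ and $\bar b\|s_k\|^2$, and (3.6) follows. For (3.7), sum (3.3) over $k<m$ and apply (3.4) and (3.8). □

### 3.1. How often the angle test can fail

Call an iteration *regular* if its first trial step is accepted with $\rho\ge c_2$. Given $\eta>0$, call iteration $k$ *quiet* if $\epsilon_j\le\eta\sigma_j$ for $k\le j<k+n$.

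**Lemma 3.3.** *There are constants $\eta>0$ and $N$ such that, in any interval of consecutive quiet iterations, the irregular iterations can be covered by $J$ intervals of length $N$.*

*Proof.* Let $P_\lambda$ be the spectral projector of $G$ for the eigenvalue $\lambda$. In Steps 1–3, $k$ is quiet, $v=g_k/\|g_k\|$ and $E=B_k-G$.

*Step 1: every trial step of iteration $k$ satisfies*
$$d=-\|g_k\|\big((G+\sigma I)^{-1}v+O(\eta)\big). \tag{3.9}$$
For $k\le j<k+n$, (3.5) gives
$$g_{j+1}=\sigma_j\big(R_jg_j+O(\eta\|g_j\|)\big). \tag{3.10}$$
Put $v_j=R_j\cdots R_kv$. By (3.5), (3.10) and induction, $s_j$ is a negative multiple of $v_j+O(\eta)$. By (3.6), $\|Es_j\|\le(\|B_j-B_k\|+\epsilon_j)\|s_j\|\le C\eta\|s_j\|$. Thus $Ev_j=O(\eta)$.

Let $w=v_{k+n-1}$. For $0\le i<n$ we have $v_{k+n-1-i}=\pi_i(G)w$, where $\pi_i$ is monic of degree $i$ and has bounded coefficients. Induction on $i$ gives $EG^iw=O(\eta)$ for $i<n$. Each $P_\lambda$ is a fixed polynomial in $G$ of degree less than $n$, so $EP_\lambda w=O(\eta)$. The vector $P_\lambda v$ is a bounded multiple of $P_\lambda w$, and hence $EP_\lambda v=O(\eta)$.

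Summing over $\lambda$ gives $E(G+\sigma I)^{-1}v=O(\eta)$, uniformly in $\sigma\ge0$. Now (3.9) follows from $\omega_k\le\eta\bar\sigma$ and the identity
$$(B_k+\sigma I)^{-1}=(G+\sigma I)^{-1}-(B_k+\sigma I)^{-1}E(G+\sigma I)^{-1}.$$

*Step 2: only the angle test can make $k$ irregular.* By (3.1), (3.9) and $\|g_k\|\le\eta\bar\sigma$,
$$f(x_k)-f(x_k+d)=\tfrac12d^\top(G+2\sigma I)d+O(\eta\|d\|^2),$$
$$-\tilde g_k^\top d=d^\top(G+\sigma I)d+O(\eta\|d\|^2).$$
For small $\eta$, (2.3) gives $\rho\ge c_2$.

*Step 3: a failure needs two well separated eigenvalues.* Given $\beta>0$, call $\lambda$ *visible* at iteration $k$ if $\|P_\lambda g_k\|\ge\beta\|g_k\|$. Let $K'$ be the largest ratio of two eigenvalues, possibly equal, that is less than $K_\tau$.

Suppose all ratios of visible eigenvalues are less than $K_\tau$. Then $v$ lies within $\sqrt n\beta$ of an invariant subspace on which $G+\sigma I$ has condition number at most $K'$. By (3.9) and the Kantorovich inequality, the tested cosine is at least $2\sqrt{K'}/(1+K')-C(\beta+\eta)$. We fix $\beta$ so that this exceeds $\tau$ for all small $\eta$. An irregular quiet iteration therefore has visible eigenvalues $\lambda,\lambda'$ with $\lambda'\ge K_\tau\lambda$.

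*Step 4: the gradient moves down the spectrum.* Let $\lambda$ be visible at an iteration $k$ of the interval, and suppose it is not the largest eigenvalue. Let $\lambda^+$ be the next larger one. Put $P=\sum_{\mu\le\lambda}P_\mu$ and $r_j=\|(I-P)g_j\|/\|Pg_j\|$, so that $r_k\le1/\beta$. If $j$ is quiet, $r_j\le1/\beta$ and $\eta$ is small, then (3.10) gives
$$r_{j+1}\le\frac{\lambda+\bar\sigma}{\lambda^++\bar\sigma}\,r_j+C\eta,$$
where $C$ now depends on $\beta$. We can therefore fix $\eta$ and $N$ so that $r_j\le1/\beta$ for all $j\ge k$ in the interval, and $r_j<\beta$ for those with $j\ge k+N$. At the latter iterations no eigenvalue above $\lambda$ is visible.

Let $k_1$ be the first irregular iteration of the interval, and let $k_{i+1}$ be the first one with $k_{i+1}\ge k_i+N$. Let $\lambda_i,\lambda_i'$ be the eigenvalues given by Step 3 at $k_i$. Then $\lambda_i\ge\lambda_{i+1}'\ge K_\tau\lambda_{i+1}$. Consecutive terms of $\lambda_1',\lambda_1,\lambda_2,\dots$ thus have ratio at least $K_\tau$, so there are at most $J$ indices $k_i$. The intervals $[k_i,k_i+N)$ form the required cover. □

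### 3.2. Convergence rate for an arbitrary threshold

From now on $\eta$ and $N$ are those of Lemma 3.3.

**Lemma 3.4.** *Let $0<\epsilon\le\frac13$ and $W=\log(1/\epsilon)$. If $\epsilon_k\le\epsilon$ for $l\le k<m$, then*
$$\|g_m\|\le e^{CW^2}(C\epsilon^\gamma)^{m-l}\|g_l\|.$$

*Proof.* Put $u_k=\log(\bar\sigma/\sigma_k)\ge0$. The update of the parameter has three consequences:

- $u_{k+1}\le u_k+q$ always;
- $u_{k+1}\ge u_k$ if $k+1$ is regular;
- $u_{k+1}\ge u_k+p$ if both $k$ and $k+1$ are regular.

Choose $C_1\ge0$ with $\eta a_0^n\bar\sigma e^{C_1}\ge1$, and let $V=W-C_1$. By the first property, every $k\in[l,m-n]$ with $u_k<V$ is quiet. We may assume $V\ge1$, since otherwise the claim follows from $\|g_{k+1}\|\le C\|g_k\|$.

Let $h=\gamma V$ and $z_k=\min\{u_k,V\}-h$. By (3.5), $\log(\|g_k\|/\|g_{k+1}\|)\ge h+z_k-C$. It is therefore enough to prove
$$\sum_{k=l}^{m-1}z_k\ge-C(m-l)-CW^2. \tag{3.11}$$
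The indices above $m-n$ contribute at least $-nh$, and those with $u_k\ge V$ contribute nonnegative terms. The remaining indices form maximal intervals $\mathcal I\subseteq[l,m-n]$ on which $u_k<V$.

Remove from such an $\mathcal I$ the intervals of Lemma 3.3. At most $J+1$ intervals of regular iterations remain. On each of them the third property gives
$$\sum(h-u_k)_+\le\sum_{i\ge0}(h-ip)_+\le\frac{h^2}{2p}+h.$$
The removed indices add at most $JNh$ to $\sum_{\mathcal I}(h-u_k)_+$. Thus $\sum_{\mathcal I}z_k\ge-CW^2$, which suffices for the intervals containing $l$ or $m-n$.

Any other $\mathcal I$ is preceded and followed by an index with $u_k\ge V$. By the second property, its first iteration is irregular. Hence $J\ge1$ and $\gamma<1$, and at most $J$ regular intervals remain. Therefore
$$\sum_{\mathcal I}(h-u_k)_+\le\frac{Jh^2}{2p}+CV. \tag{3.12}$$

If $u_k\ge h$ throughout $\mathcal I$, then $\sum_{\mathcal I}z_k\ge0$. Otherwise let $k^*$ be the index following $\mathcal I$. The first property gives $u_{k^*-i}\ge V-iq$. Consequently $|\mathcal I|>(V-h)/q$, and
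$$\sum_{\mathcal I}(u_k-h)_+\ge\sum_{i\ge1}(V-h-iq)_+\ge\frac{(V-h)^2}{2q}-V. \tag{3.13}$$
By (2.6), the quadratic terms in (3.12) and (3.13) are equal. Hence $\sum_{\mathcal I}z_k\ge-CV\ge-C|\mathcal I|$. Summing over the intervals proves (3.11). □

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\tau\in(0,1)$ be arbitrary.*

*(i) If $\limsup\omega_k\le\omega$ for some $\omega\in(0,\frac13]$, then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le C\Big(\omega\log\frac1\omega\Big)^\gamma,$$
*where $C$ depends only on $f$, the parameters, $\hat\sigma_0$, $\underline b$ and $\bar b$. In particular, the convergence is R-superlinear if $\omega_k\to0$.*

*(ii) If $\sum\omega_k^2<\infty$, then there is $C'$, depending on the run, such that*
$$\|x_k-x^*\|\le\Big(\frac{C'\log k}{\sqrt k}\Big)^{\gamma k}\qquad(k\ge2).$$

*(iii) Let $\kappa<K_\tau$. The convergence is Q-superlinear if $\sum\omega_k^2<\infty$, or if $\omega_k\to0$ and $\|(B_k-G)s_k\|/\|s_k\|\to0$.*

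*Proof.* Suppose that $\sum_{k<m}\epsilon_k^2\le m\bar\epsilon^2$ with $0<\bar\epsilon\le\frac1{10}$. Put $\ell=\log(1/\bar\epsilon)$ and $\epsilon=\bar\epsilon\ell$. Then $\epsilon\le\frac13$ and $\log(1/\epsilon)\le\ell$. At most $m/\ell^2$ indices $k<m$ have $\epsilon_k>\epsilon$, and at each of them $\|g_{k+1}\|\le C\|g_k\|\le e^{C\ell^2}\epsilon^\gamma\|g_k\|$. The other indices form at most $1+m/\ell^2$ intervals. Applying Lemma 3.4 to each interval gives
$$\|g_m\|\le e^{C\ell^2}\big(C(\bar\epsilon\ell)^\gamma\big)^m\|g_0\|. \tag{3.14}$$

(i) If $\omega$ is small, (3.7) allows $\bar\epsilon=C\omega$ for all large $m$, and (3.14) gives the bound. For the other values of $\omega$ it holds after enlarging $C$, because its left side is at most one.

(ii) Part (i) gives $\sum\|g_k\|^2<\infty$, so $\sum\epsilon_k^2<\infty$ by (3.7). For large $m$, use (3.14) with $\bar\epsilon$ a fixed multiple of $m^{-1/2}$. The factor $e^{C\ell^2}$ and the discarded iterations are absorbed into $C'$.

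(iii) In both cases $\epsilon_k\to0$. Since $J=0$, every quiet iteration is regular. If $k$ is not quiet, then $\sigma_k\le C\max_{k\le j<k+n}\epsilon_j$. If $k+1$ is quiet, then $\sigma_{k+1}\le\sigma_k$. If both are quiet, then $\sigma_{k+1}\le a_1\sigma_k$. Thus $\sigma_{k+1}\le\max\{a_1\sigma_k,o(1)\}$, and so $\sigma_k\to0$. By (3.5), $\|g_{k+1}\|=o(\|g_k\|)$. □

### 3.3. Strongly convex functions

For strongly convex functions and small errors, Assumption 3.2 can be proved. The argument balances the growth of $B_k$ against the decrease of $f$, in the spirit of Powell [11].

**Theorem 3.2.** *Let $f$ be strongly convex and satisfy Assumption 3.1. Fix any $\tau\in(0,1)$, the other parameters, $x_0$, $B_0\succ0$, $\hat\sigma_0>0$ and a summable sequence $\{\zeta_k\}$. There is $\bar\omega>0$ such that every run with $\sum\omega_k^2\le\bar\omega^2$ either reaches $x^*$ or satisfies Assumption 3.2, and hence the bound of Theorem 3.1(ii). This includes all runs with exact gradients.*

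*Proof.* Suppose $x^*$ is not reached. Constants in this proof depend on the fixed data, but not on $k$ or $\bar\omega$. Let $m_f$ be the modulus of strong convexity, and put
$$\Delta_j=f(x_j)-f(x^*),\qquad S_j=1+\sum_{i\le j}\Delta_i,\qquad\xi_j=\frac{\|\tilde y_j-(g_{j+1}-g_j)\|}{\|s_j\|}.$$
The quantities $\Delta_j$, $\|g_j\|^2$ and $\|x_j-x^*\|^2$ are comparable. If $\xi_j\le m_f/2$, then $\tilde y_j^\top s_j\ge\frac12m_f\|s_j\|^2$, and (3.1) and (3.4) give
$$\chi(s_j,\tilde y_j)\le C_2(\Delta_j+\Delta_{j+1}+\xi_j^2), \tag{3.15}$$
where $C_2$ depends only on $f$.

We prove by induction that $B_j\succ0$ and $\psi(B_j)\le\psi(B_0)+2C_2S_j$. Assume this for $j\le k$. Since $\|B\|\le C\psi(B)$, (3.2) gives $\|B_j\|+\sigma_j\le CS_j$. The acceptance condition $\rho\ge c_1$ then yields
$$\Delta_j-\Delta_{j+1}\ge c\,\Delta_j/S_j-(t+2)\zeta_j\qquad(j\le k).$$
Hence $\Delta_j\le C$ and $\sum_{j\le k}\Delta_j/S_j\le C$. With $S_{-1}=1$ we have $\log(S_j/S_{j-1})\le\Delta_j/S_{j-1}\le C\Delta_j/S_j$, and so $S_k\le C$.

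It follows that $\|g_j\|+\|g_{j+1}\|\le C\|s_j\|$ and $\xi_j\le C(\omega_j+\omega_{j+1})$ for $j\le k$. If $\bar\omega$ is small, then $\xi_j\le m_f/2$ and $\sum_{j\le k}\xi_j^2\le2$. Summing (3.3) and using (3.15) proves the claim for $k+1$.

Thus $S_k$ and $\psi(B_k)$ are bounded. The first bound gives $x_k\to x^*$, and the second bounds $B_k$ and $B_k^{-1}$. □

## 4. Sharpness of the Rate

Let $f(x)=\frac12x^\top Gx$ and $B_0=G$. Function values are exact, and $\hat\sigma_0>0$ and $\zeta_k\ge0$ are arbitrary. Suppose that $G\succ0$ has eigenvalues with
$$\mu_{i-1}>K_\tau\mu_i\qquad(1\le i\le J),\qquad J\ge1. \tag{4.1}$$
The three lemmas below hold for any such chain, maximal or not, with $\gamma$ computed from its length. All vectors will lie in the span of corresponding unit eigenvectors $e_0,\dots,e_J$, and $B_k$ will equal $G$ on its orthogonal complement. We may therefore take $G=\operatorname{diag}(\mu_0,\dots,\mu_J)$.

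### 4.1. Prescribing the gradient estimates

As in other quasi-Newton counterexamples, such as [2], we choose the gradient data first and realize them afterwards. A *formal run* is obtained by prescribing nonzero vectors $\tilde g_k$ and reduction factors in $\{a_0,a_1\}$, and computing $\sigma_k$, $s_k$ and $B_k$ as if $\rho\ge c_2$ always held. In a formal run,
$$\tilde y_k=B_ks_k+\sigma_ks_k+\tilde g_{k+1}. \tag{4.2}$$
The parameters $\sigma_k$ are bounded as long as $B_k$ stays near $G$, by the first line of the proof of Lemma 3.1.

**Lemma 4.1.** *Suppose a formal run satisfies*
$$\|\tilde g_{k+1}\|\le\theta\|\tilde g_k\|,\qquad\|B_k-G\|\le C\nu_k,\qquad\|\tilde y_k-Gs_k\|\le C\nu_k\|\tilde g_k\|, \tag{4.3}$$
*where $\theta<1$ and $\{\nu_k\}$ is nonincreasing. If $\nu_0$ is small enough, the points $x_k=-\sum_{j\ge k}s_j$ form a run of Algorithm 2.1 with $\omega_k=O(\nu_k)$. This run satisfies Assumption 3.2, and every computed ratio $\rho$ is at least $c_2$.*

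*Proof.* The series converge geometrically, and
$$Gx_k-\tilde g_k=\sum_{j\ge k}(\tilde y_j-Gs_j)=O(\nu_k\|\tilde g_k\|).$$
This gives (2.1) and $g_k\neq0$. Moreover,
$$f(x_k)-f(x_{k+1})=-\tfrac12\tilde g_k^\top s_k+\tfrac12\sigma_k\|s_k\|^2+O(\nu_k\|s_k\|^2),$$
so (2.3) applies. □

The choice
$$\tilde g_{k+1}=-\sigma_ks_k=\sigma_k(B_k+\sigma_kI)^{-1}\tilde g_k$$
will be called a *holding move*. By (4.2) it gives $B_{k+1}=B_k$. Write $\Gamma(v,\sigma)$ for the cosine between $v$ and $(G+\sigma I)^{-1}v$. The next lemma produces a failure of the angle test that survives small perturbations.

**Lemma 4.2.** *There are positive constants $\sigma_*,\delta,N_0$ and compact intervals $Z_i\subset(0,\infty)$ with the following property. For $1\le i\le J$ and $\hat\sigma\in(0,\sigma_*]$ there is $z\in Z_i$ such that the holding moves with matrix $G$ and factor $a_1$, started from $e_{i-1}+ze_i$ and $\hat\sigma$, satisfy:*

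*(a) the first accepted parameter exceeds $\sigma_*$;*

*(b) every tested cosine differs from $\tau$ by at least $\delta$;*

*(c) after $N_0$ moves, the current vector $v$ has $\Gamma(v,\sigma)\ge\tau+\delta$ for all $\sigma\ge0$, and further holding moves preserve this whatever their parameters.*

*In addition,*

*(d) $\Gamma(e_{i-1}+z'e_i,\sigma)\ge\tau+\delta$ for $0\le z'\le z\mu_i/\mu_{i-1}$ and all $\sigma\ge0$.*

*Proof.* A holding move multiplies $z$ by $\varrho(\sigma)=(\mu_{i-1}+\sigma)/(\mu_i+\sigma)$. The tested angle is $\arctan(\varrho z)-\arctan z$. It decreases in $\sigma$, and its tangent is
$$\frac{(\varrho-1)z}{1+\varrho z^2}. \tag{4.4}$$
At $z=\varrho^{-1/2}$ its cosine is $2\sqrt\varrho/(1+\varrho)$. By (4.1), the values of $z$ that fail the test at $\sigma=0$ form a nonempty interval $(z_-,z_+)$ with $z_->0$.

Choose a nondegenerate compact interval $Z_i\subset(z_-,\min\{z_+,\varrho(0)z_-\})$. Then (d) holds for small $\delta$. For small $\sigma_*$, all trials with $z\in Z_i$ and $\sigma\le\sigma_*$ fail with a uniform margin. This proves (a), and lets us assume $\hat\sigma\in[\sigma_*/a_3,\sigma_*]$. The parameters are bounded, so $z$ grows at a uniform geometric rate. The tested angle is less than $\pi/2-\arctan z$, which proves (c).

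For (b), only the finitely many tests of the first $N_0$ moves remain. Fix $\hat\sigma$. All tested parameters lie in the countable set $\{\hat\sigma a_1^ja_3^l\}$. For each finite sequence of such parameters, (4.4) shows that a cosine equal to $\tau$ imposes a nontrivial quadratic equation on the initial $z$. Hence some $z\in Z_i$ produces no equality. For all nearby $\hat\sigma$, the same $z$ gives the same decisions with a common positive margin. Compactness of $[\sigma_*/a_3,\sigma_*]$ gives a uniform $\delta$. □

### 4.2. A slow cycle

Given $M$, call iteration $k$ *ready at level $\nu$* if $\tilde g_k$ is a multiple of some $e_i$, $\|B_k-G\|\le M\nu$ and $\hat\sigma_k\le\nu$.

**Lemma 4.3.** *There are positive constants $M,c,C$ and $\theta<1$ such that the following holds for all small $\nu$, with $W=\log(1/\nu)$. From an iteration $k$ that is ready at level $\nu$, a formal run can be continued for $\Lambda\in[cW,CW]$ iterations so that:*

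*(a) these iterations satisfy (4.3) with level $\nu$, and iteration $k+\Lambda$ is ready at level $\nu/2$;*

*(b) $\|\tilde g_{k+\Lambda}\|\ge(c\nu^\gamma)^\Lambda\|\tilde g_k\|$;*

*(c) one of these iterations has $\|\tilde g_{j+1}\|\ge c\|\tilde g_j\|$.*

*Proof.* We use the reduction factor $a_1$ unless stated otherwise. The notation $o(1)$ refers to $\nu\to0$.

*Step 1: restoring the matrix.* Suppose $\tilde g_k$ is a multiple of $e_i$, $B_k-G=O(\nu)$ and $\hat\sigma_k\le\nu$. The first trial passes the angle test, so $\sigma_k\le\nu$ and $s_k=\alpha(e_i+O(\nu))$ with $\alpha=e_i^\top s_k$.

Choose $\tilde g_{k+1}=r\alpha e_j$ with $r=O(\nu)$, and put $u=re_j+\sigma_ke_i$. Expanding (2.2) by means of (4.2) gives
$$B_{k+1}-B_k=ue_i^\top+e_iu^\top-(e_i^\top u)e_ie_i^\top+O(\nu^2).$$
The constant in the remainder may depend on $M$. For small $\nu$, the move thus adds $r$ to the entries $(i,j)$ and $(j,i)$, once if $i=j$, up to a matrix of norm at most $2\nu$. Take $r=-(B_k-G)_{ij}$ if this number has modulus at least $\nu$, and $r=\nu$ otherwise. Then $|(B_{k+1}-G)_{ij}|\le4\nu$.

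Make such moves along a walk of at most $2(J+1)^2$ steps in which every pair $(i,j)$ occurs consecutively. At the end $\|B-G\|\le C\nu$, with $C$ independent of $M$. Each move multiplies $\|\tilde g\|$ by a factor of order $\nu$.

*Step 2: a change of direction.* Let $k'$ be the next iteration. It has $\sigma_{k'}\le\nu$. Set
$$\tilde g_{k'+1}=\nu^A\|\tilde g_{k'}\|\,v,$$
where the unit vector $v$ and the constant $A\ge1$ are chosen below. Let $B^\circ$ be the result of (2.2) with $\tilde y_{k'}$ replaced by $-\tilde g_{k'}$. It does not depend on $v$ or $A$, and
$$B^\circ=G+O(\nu),\qquad B_{k'+1}=B^\circ+O(\nu^A),$$
with constants independent of $M$ and $A$. The eigenvalues of $G$ are simple, so $B^\circ$ has unit eigenvectors $e_i^\circ=e_i+O(\nu)$ with eigenvalues $\mu_i+O(\nu)$. For the rest of the proof, we renumber iteration $k'+1$ as $0$.

*Step 3: a plan for the parameters.* Let $T=\lceil\gamma W/p\rceil$. We plan $J$ blocks of $T$ holding moves, with block $i$ starting at iteration $(i-1)T$. Apply Lemma 4.2 to $i$ and the incoming value of $\hat\sigma$. It gives a number $z_i\in Z_i$ and a sequence of accepted parameters, whose first $T$ terms are the plan for the block.

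By parts (a) and (c) of that lemma, the planned parameter at offset $j$ in a block lies between $ca_1^j$ and $Ca_1^j$. The next incoming value is therefore of order $\nu^\gamma$, and so it is at most $\sigma_*$.

Extend the last block with the factor $a_0$, up to the first index $m$ with $\sigma_m\le\nu/2$. The extension has length $(1-\gamma)W/q+O(1)$. The whole plan is independent of $v$ and $A$.

*Step 4: realizing the plan.* Put $v_j=\prod_{l<j}(B^\circ+\sigma_lI)^{-1}v$, using the planned parameters. Let $z_i(j)$ be the ratio of the coefficients of $e_i^\circ$ and $e_{i-1}^\circ$ in $v_j$. Choose $v$ with positive coefficients so that
$$z_i((i-1)T)=z_i\qquad(1\le i\le J).$$
This is possible because the $J$ initial ratios can be chosen independently. Each $z_i(j)$ grows by a factor of at least $1+c$ per iteration, and $T\to\infty$ as $\nu\to0$. There are two cases.

- Suppose $j$ lies in the first half of block $i$, or anywhere in the extended last block if $i=J$. Then $z_l(j)\to\infty$ for $l<i$ and $z_l(j)\to0$ for $l>i$, uniformly. Also $z_i(j)$ differs by a factor $1+O(\nu W)$ from the ratio in the two-component run with matrix $G$. The direction of $v_j$ is thus within $o(1)$ of the direction in that run. By Lemma 4.2(b) and (c), all tests applied to $v_j$ have the planned outcomes, with margin at least $\delta/2$.

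- Suppose $j$ lies in the second half of a block $i<J$. The direction of $v_j$ is then within $o(1)$ of that of $e_i+z_{i+1}(j)e_{i+1}$. The last parameter of the block is $o(1)$, so $z_{i+1}(j)\le(1+o(1))z_{i+1}\mu_{i+1}/\mu_i$. By Lemma 4.2(d), the first test is passed with margin at least $\delta/2$. This is the planned outcome, since $T/2>N_0$.

The actual holding moves use the matrix $B^\circ+O(\nu^A)$. As long as their parameters follow the plan, the directions of $\tilde g_j$ and $v_j$ differ by at most $C^{j+1}\nu^A$, because all factors in the products and their inverses are bounded. Since $m=O(W)$, we can fix $A$ so that this is at most $\nu$ for all $j\le m$. The margins absorb this error. By induction, the formal run follows the plan through iteration $m$.

*Step 5: closing the cycle.* At iteration $m$, set $\tilde g_{m+1}=\nu\|\tilde g_m\|e_J$. By (4.2), $\|B_{m+1}-G\|\le C_3\nu$ with $C_3$ independent of $M$. Taking $M=2C_3$ makes iteration $m+1$ ready at level $\nu/2$.

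A holding move multiplies $\|\tilde g\|$ by a factor between $c\sigma_j$ and a constant $\theta<1$. Every other move has $\sigma_j\le\nu$ and a factor between $c\nu^A$ and $C\nu$. Together with (4.2), this proves (a). The first move of a block has $\sigma_j>\sigma_*$, which proves (c).

The cycle has length $\Lambda=JT+(1-\gamma)W/q+O(1)$, and only $O(1)$ of its moves are not holding moves. The quantity $\log(\|\tilde g_j\|/\|\tilde g_{j+1}\|)$ is at most $lp+C$ at offset $l$ in a block. It is at most $\gamma W+lq+C$ at offset $l$ in the extension. Summing over the cycle gives
$$\sum_j\Big(\log\frac{\|\tilde g_j\|}{\|\tilde g_{j+1}\|}-\gamma W\Big)\le-\frac{J\gamma^2W^2}{2p}+\frac{(1-\gamma)^2W^2}{2q}+O(W).$$
By (2.6) the right side is $O(W)=O(\Lambda)$, which proves (b). □

### 4.3. Lower bounds

**Theorem 4.1.** *Let $f(x)=\frac12x^\top Gx$ with $G\succ0$, and let $B_0=G$. Suppose the integer $J$ of Section 2 is positive and is attained by a chain satisfying (4.1). There is $c>0$ with the following property. For every small $\omega>0$ there are a starting point, gradient estimates with relative error at most $\omega$, and reduction factors in $\{a_0,a_1\}$, such that $x_k\to0$, $\sup_k\|B_k-G\|=O(\omega)$ and*
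$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge c\,\omega^\gamma.$$

*Proof.* Start from $\tilde g_0=e_J$ and make holding moves until $\hat\sigma_k\le\nu$. Then repeat the cycle of Lemma 4.3 at the fixed level $\nu$. This is possible because an iteration ready at level $\nu/2$ is also ready at level $\nu$. If $\nu$ is a small fixed multiple of $\omega$, Lemma 4.1 gives a run with relative errors at most $\omega$. The cycles have bounded length, $\|\tilde g_k\|$ decreases, and $\|x_k\|$ is comparable to $\|\tilde g_k\|$. The bound now follows from Lemma 4.3(b). □

The strict inequalities (4.1) are automatic unless $K_\tau$ is a ratio of two eigenvalues of $G$. For a given $G$, this excludes only finitely many $\tau$. If $a_0=a_1$, the reduction factors involve no choice.

**Theorem 4.2.** *Let $f(x)=\frac12x^\top Gx$ with $G\succ0$ and $\kappa>K_\tau$. There is a run satisfying Assumption 3.2 for which*
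$$\omega_k=O(e^{-c\sqrt k})\ \text{ for some }c>0,\qquad B_k\to G,\qquad\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}>0.$$

*Proof.* Use the chain formed by the two extreme eigenvalues. Start as in Theorem 4.1, and halve $\nu$ after each cycle, as Lemma 4.3(a) permits. The $r$-th cycle has level $O(2^{-r})$ and length $O(r)$, so $\nu_k=O(e^{-c\sqrt k})$. Apply Lemma 4.1 and Lemma 4.3(c). □

The ratio test rejects no step in these examples, so they are also runs of the method as stated in [13], with the same numbering. Theorem 4.2 shows that $K_\tau$ cannot be replaced by a larger number in Theorem 3.1(iii), even when the errors are summable and the Dennis–Moré condition holds.

## 5. Conclusions

Under Assumptions 3.1 and 3.2, no choice of the angle threshold prevents adaQN from converging R-superlinearly when the relative gradient errors vanish. With square-summable errors, Q-superlinear convergence holds for $\kappa<K_\tau$ and can fail for $\kappa>K_\tau$. In the latter range, apart from finitely many $\tau$, the worst root convergence factor on a quadratic under relative errors $\omega$ is $\omega^{\gamma+o(1)}$, with $\gamma$ given by (2.5).

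These results are asymptotic, and their constants depend on the dimension and on the spectrum of the Hessian. The upper and lower bounds differ by a factor $(\log(1/\omega))^\gamma$, and we do not claim that the rate in Theorem 3.1(ii) is optimal. Our examples use gradient errors. Whether the test can fail infinitely often with exact gradients remains open.
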